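# When more responses cannot replace more observations: a detection floor for joint random effect selection in Gaussian multilevel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response multilevel models select predictors jointly, in the hope that additional responses will make up for a small sample. We study how far this hope is justified for a random effect that is identifiable and uncorrelated with the other random effects. The design is fixed, and the $S$ responses are independent and Gaussian. Each has its own fixed effects, its own unrestricted scale, and its own nuisance covariance, which up to scale lies within a small distance $\varepsilon$ of a reference value.

We attach to every design a degree $d\in\{2,3,\dots,\infty\}$. If $d$ is finite, then for almost every reference value the smallest detectable average variance ratio has exact order $S^{-1/2}+\varepsilon^d$. No number of responses removes the second term. If $d$ is infinite, there is no such floor near almost every reference value.

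Suppose that there are $r$ residual degrees of freedom and $m_0$ nuisance covariance parameters, that residual contrasts overlap sufficiently, and that the random effect covariates are generic. Then $d$ is finite exactly when $m_0\ge 2r-1$, while the rate $S^{-1/2}$ holds over every compact nuisance range when $m_0\le 2r-1-6\log_2 r$.

## 1. Introduction

In studies of hospital care it is expensive to recruit another unit and cheap to ask each nurse another question. Si et al. (2017) faced this situation when relating several aspects of nurse care coordination to workload and practice environment. They gave each response its own multilevel model and selected the same fixed and random effects for all responses. Their theory keeps the number of responses fixed. Their simulations raise a further question: can additional responses compensate for a shortage of observations? In a deliberately small design, their true positive rate for random effects rose from 54% with two responses to 95% with eight.

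The natural conjecture is that every identifiable effect is eventually found. This is true if the scales of the responses lie between known bounds. It is also true, at least locally, if the responses share one covariance matrix up to scale. The model of Si et al. assumes neither, and the responses in their application are standardized. Every added response therefore brings new nuisance parameters together with new information.

We show that the conjecture is false and identify what replaces it. The contribution has two parts.

First, for every Gaussian design, a single algebraic invariant decides whether there is a detection floor when the nuisance parameters vary over a small range. When there is one, we obtain matching upper and lower bounds. The lower bound comes from two populations of responses. In one the effect is absent from every response, and in the other it is present in every response, yet their standardized residuals have exactly the same distribution.

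Second, we translate the invariant into sample sizes. Designs with more residual degrees of freedom than covariance parameters generically attain the rate $S^{-1/2}$. In generic designs with sufficiently overlapping contrasts, such as those in which fixed effects consume well over half of the observations, about $m_0/2$ residual degrees of freedom are necessary and sufficient. Identifiability can hold there with only about $\sqrt{2m_0}$.

Section 2 reviews earlier work, Section 3 formulates the problem, and Section 4 constructs selection rules. Section 5 states the main theorems and Section 6 the sample size thresholds. Section 7 returns to the nursing study and Section 8 concludes. All proofs are in the Supplementary Material that follows.

## 2. Literature review

Random effect selection for a single response was developed by Bondell et al. (2010) and Ibrahim et al. (2011), among others. Si et al. (2017) grouped the penalties across responses. Chen et al. (2026) recently proved finite-sample selection consistency for a moment-based multi-response method, with bounds that depend on the scales of the responses. The gain from pooling responses in ordinary regression was quantified by Lounici et al. (2011).

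The strongest positive results for many responses on one design come from signal processing. Khanna and Murthy (2017) and Fengler et al. (2021) showed that $r$ observations per response suffice to recover nearly $r^2$ uncorrelated random effects, up to constants and logarithms. They assume that the variances are the same for all responses. Section 6 shows that a floor appears at about $2r$ effects once scales are free and variances fluctuate slightly. Hoff (2016) proved a different negative result, caused by unrestricted dependence among responses. Our responses are independent.

The problem has incidental parameters in the sense of Neyman and Scott (1948) and Kiefer and Wolfowitz (1956). Chamberlain (2010) showed that such parameters can destroy identification in binary panels, where the sample space is finite. Bonhomme (2012) studied estimating equations that are free of them. Our degree is related to higher-order orthogonality (Mackey et al., 2018).

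Several of our tools are borrowed:

- Pairing mixture lower bounds with polynomial approximation is standard (Cai and Low, 2011).
- Scale is removed through the angular Gaussian law (Tyler, 1987), which we analyze with the Bochner–Hecke identity (Stein and Weiss, 1971).
- Tests from pairs of contrasts are of Bartlett–Scheffé type (Širková and Witkovský, 2001).
- The count $2r-1$ and its connection with projective spaces come from phase retrieval (Balan et al., 2006; Wang and Xu, 2019).
- Hyperbolic overdetermined systems were studied by Ehrenpreis (1970). We use only the symmetric systems of Friedrichs (1954).

To our knowledge, the floor, its exact order, and the use of a hyperbolic system to match Gaussian mixtures are new.

## 3. A multi-response multilevel model with response-specific nuisance parameters

There are $N$ units of sizes $n_i$, with $n=\sum_i n_i$. For response $s=1,\dots,S$,

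$$y_{is}=W_i\beta_s+Z_ie_{is}+z_ib_{is}+\epsilon_{is}.\tag{1}$$

The $k$ columns of $Z_i$ carry nuisance random effects, and $z_i$ carries the candidate random effect. The terms $e_{is}$, $b_{is}$ and $\epsilon_{is}$ are centered, Gaussian, and independent of each other and across $i$ and $s$. Stacking the units gives

$$y_s\sim N\big(W\beta_s,\ \lambda_s(\Omega_s+\theta_sK)\big),\qquad K=\mathrm{Diag}(z_iz_i^T).$$

Here $\lambda_s>0$ is a scale and $\theta_s\ge0$ is the variance ratio of the candidate effect. The matrix $\Omega_s$ belongs to

$$\mathcal O=\{\mathrm{Diag}(\sigma^2I+Z_i\Psi Z_i^T):\sigma^2>0,\ \Psi\succ0\},$$

where $\Psi$ is either unstructured or diagonal. Theorems 1 and 2 use only that $K\succeq0$ and that $\mathcal O$ is a convex cone of positive definite matrices, open in its linear span.

A *contrast* is a vector $a$ with $W^Ta=0$. Let the columns of $U$ be an orthonormal basis of the contrasts, and let $r$ be their number. Then

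$$x_s=U^Ty_s\sim N\big(0,\lambda_s(\Sigma_s+\theta_sV)\big),\qquad \Sigma_s=U^T\Omega_sU,\quad V=U^TKU.$$

Write $\mathcal C=U^T\mathcal OU$, and let $\mathcal L$ be its span, of dimension $m$. The effect is *identifiable* if $V\notin\mathcal L$. We assume this through Section 5. It implies $r\ge2$.

Fix a reference $\Sigma_*\in\mathcal C$ and a small constant $\varepsilon_0\in(0,1]$. For $0\le\varepsilon\le\varepsilon_0$, let $\beta_s$ and $\lambda_s$ be arbitrary and let $\|\Sigma_s-\Sigma_*\|_F\le\varepsilon$. A joint selection rule must decide between

$$H_0:\ \theta_s=0\text{ for all }s,\qquad H_1:\ 0<\theta_s\le\varepsilon_0\text{ for all }s,\quad \frac1S\sum_s\theta_s\ge\delta.$$

The rule may know $\Sigma_*$, $\varepsilon$ and $\delta$. Define the minimax total error and the *detection limit* by

$$R_S(\varepsilon,\delta)=\inf_\phi\Big\{\sup_{H_0}E\phi+\sup_{H_1}E(1-\phi)\Big\},\qquad \delta_S(\varepsilon)=\inf\{\delta>0:R_S(\varepsilon,\delta)\le\tfrac12\}.$$

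The infimum is over all tests based on $y_1,\dots,y_S$, and an empty supremum is zero. Guessing has total error 1.

Put $v(\xi)=\xi^TV\xi$ and $q_\Sigma(\xi)=\xi^T\Sigma\xi$. Let $\mathcal L^j$ be the span of all products of $j$ polynomials $q_\Sigma$ with $\Sigma\in\mathcal L$, and let $\mathcal L^0=\mathbb R$.

**Definition.** The *degree* of the design is

$$d=\min\{j\ge1:\ v\,\mathcal L^{j-1}\subset\mathcal L^j\},\tag{2}$$

with $d=\infty$ if there is no such $j$.

Identifiability says precisely that $d\ge2$. For each $j$, the inclusion in Equation (2) can be checked by a rank computation.

## 4. Selection rules based on standardized residuals

Our rules average one scale-free statistic per response. Suppose the statistic has variance at most $B^2$, mean at most $b$ under $H_0$, and mean at least $c\theta_s-b$ under $H_1$. By Chebyshev's inequality, selecting the effect when the average exceeds $c\delta/2$ has total error at most $\alpha$ once

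$$\delta\ge C_{c,\alpha}\,(b+BS^{-1/2}).\tag{3}$$

The first proposition shows which means are available. Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^r$.

**Proposition 1.** *If $x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $Y$ is a homogeneous harmonic polynomial of degree $2j\ge2$, then*

$$E\,Y(x/|x|)=\kappa_j\int Y\log q_\Sigma\,d\mu,\qquad \kappa_j=(-1)^{j+1}\frac{\Gamma(j+r/2)}{\Gamma(j)\Gamma(r/2)},\qquad |\kappa_j|\ge1.$$

Some designs allow $b=0$ without a reference value. Call a design *parametric* if, for every compact $\mathcal K\subset\mathcal C$ and every $\alpha>0$, total error $\alpha$ is attainable with $\delta=C_{\mathcal K,\alpha}S^{-1/2}$, uniformly over $\Sigma_s\in\mathcal K$, $\theta_s\le1$, and all $\beta_s,\lambda_s$.

**Proposition 2.** *Each of the following conditions makes a design parametric.*

*(a) There are contrasts $a,b$ with $a^T\Omega b=0$ for all $\Omega\in\mathcal O$ and $a^TKb\ne0$.*

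*(b) In Equation (1), some set of units supports five linearly independent contrasts, and the effect remains identifiable after these units are deleted.*

## 5. Asymptotic properties in the number of responses

Constants may depend on the design, $\Sigma_*$ and $\varepsilon_0$, but not on $S$ or $\varepsilon$.

**Theorem 1.** *Let $2\le d<\infty$, and let $\varepsilon_0$ be sufficiently small, depending on the design and $\Sigma_*$.*

*(a) For every $\Sigma_*\in\mathcal C$ there is $c>0$ such that*

$$R_S(\varepsilon,c\,\varepsilon^d)\ge1-10^{-S}\qquad\text{for all }S\ge1,\ 0<\varepsilon\le\varepsilon_0.$$

*(b) For almost every $\Sigma_*\in\mathcal C$ there are $c,C>0$ such that*

$$c\,(S^{-1/2}+\varepsilon^d)\le\delta_S(\varepsilon)\le C\,(S^{-1/2}+\varepsilon^d)\qquad\text{for all }S\ge1,\ 0\le\varepsilon\le\varepsilon_0.$$

**Theorem 2.** *Let $d=\infty$. For almost every $\Sigma_*\in\mathcal C$ and every $0<\gamma<1/2$, if $\varepsilon_0$ is sufficiently small, depending also on $\gamma$, then $\delta_S(\varepsilon_0)\le C_\gamma S^{-\gamma}$ for all $S$.*

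Together these give a dichotomy for all designs. Either there is a floor on every nuisance range with nonempty interior, however narrow, or there is none on sufficiently narrow ranges around almost every point.

Theorem 1(a) applies to every selection method, including every penalized likelihood with any tuning. It remains true in larger models that allow correlated responses or a candidate effect correlated with the others. The alternative used in its proof is nearly homogeneous. Each response has the same ratio $2c\varepsilon^d$ with probability $399/400$, and a positive ratio otherwise.

The floor needs both kinds of heterogeneity. If the scales lie between known positive bounds, averaging an unbiased quadratic estimator (Rao, 1971) gives the rate $S^{-1/2}$. If the scales are free but $\varepsilon=0$, Theorem 1(b) gives the same rate.

The mechanism is as follows. When $d$ is finite, the high-order derivatives of any Gaussian expectation satisfy a symmetric hyperbolic system, with $\theta$ as time and the nuisance parameters as space. Such a system has finite propagation speed. These derivatives at a small $\theta>0$ are therefore determined by their values on a bounded part of the null model. Scale invariance then recovers the low-order derivatives from the high-order ones.

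## 6. The impact of sample size

### 6.1 Thresholds for generic covariates

Let $m_0$ count the nuisance covariance parameters: $m_0=1+k(k+1)/2$ for unstructured $\Psi$, and $m_0=1+k$ for diagonal $\Psi$.

The *overlap* $\omega$ of $W$ is the minimum, over nonzero contrasts $a$ and $b$, of the number of units on which both are nonzero. For almost every $W$, a nonzero contrast has at most $r-1$ zero entries. For units of common size $n_0$ this gives

$$\omega\ge N-2\lfloor(r-1)/n_0\rfloor.\tag{4}$$

**Theorem 3.** *Fix $W$, with $r\ge2$.*

*(a) Suppose that $m_0<r$, or that $\omega\ge1$ and $m_0\le2r-1-6\log_2r$. Then the design is parametric for every $Z$ and almost every $z$.*

*(b) If $\omega\ge1$ and $m_0\le2r-2$, then $d=\infty$ for every $Z$ and almost every $z$.*

*(c) Suppose that $m_0\ge2r-1$, and that $\omega\ge2k$ (unstructured $\Psi$) or $\omega\ge1$ (diagonal $\Psi$). Then $d<\infty$ for almost every $Z$ and every $z$.*

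*(d) For almost every $W$, every $Z$ and almost every $z$, the effect is identifiable if $m_0<\min\{n,r(r+1)/2\}$. If $N=1$, then $m_0<r(r+1)/2$ suffices, for every $W$.*

As an illustration, take 30 units of five individuals, a layout simulated by Si et al. Give it ten nuisance random effects with unstructured covariance, so that $m_0=56$, and generic covariates. The candidate effect is identifiable in every row of Table 1.

**Table 1.** Consequences of Theorem 3 and Equation (4).

| Number of fixed effects | $r$ | What additional responses achieve |
|---|---|---|
| at most 93 | at least 57 | Rate $S^{-1/2}$ on every compact nuisance range |
| 94 to 121 | 29 to 56 | No floor near almost every reference value |
| 122 to 139 | 11 to 28 | A floor on every nuisance range with nonempty interior |

### 6.2 Two models with no intermediate regime

**Corollary 1.** *(a) Let $N=1$, let $\Psi$ be diagonal, and let $r\ge2$. For almost every $(Z,z)$, the design is parametric if $k\le2r-3$. It has $2\le d<\infty$ if $2r-2\le k\le r(r+1)/2-2$.*

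*(b) Let the candidate be a random intercept, let some unit contain at least two individuals, and let $\mathcal O$ consist of all positive diagonal matrices, so that error variances are individual. For almost every $W$ with $P$ columns, the design is parametric if $2P\le n-2$. It has $2\le d<\infty$ if $2P\ge n-1$ and $r(r+1)/2>n$.*

In part (b), clustering remains identifiable until $P$ is about $n-\sqrt{2n}$, but the floor appears at $P\approx n/2$. The ratio one half also arises in sufficient conditions for heteroscedasticity-robust inference (Cattaneo et al., 2018).

### 6.3 An example that can be checked by hand

Take one unit of three individuals and no fixed effects. Use four uncorrelated nuisance effects with columns $(1,0,0)$, $(0,1,0)$, $(2,2,-1)$ and $(2,-1,2)$. Then

$$\mathcal L=\{\Sigma:\Sigma_{12}+\Sigma_{13}+\Sigma_{23}=0\},$$

so a random intercept is identifiable.

The space $\mathcal L^2$ contains $\xi_1^4$ and $\xi_1^2\xi_2^2$. Expanding $(\xi_1\xi_2-\xi_1\xi_3)^2$ shows that it contains $\xi_1^2\xi_2\xi_3$. Expanding $\xi_1^2(\xi_1\xi_2-\xi_2\xi_3)$ then gives $\xi_1^3\xi_2$. By symmetry, $\mathcal L^2$ contains every quartic form. Hence $d=2$, and the detection limit has order $S^{-1/2}+\varepsilon^2$.

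## 7. Application in nurse care coordination

The study of Si et al. has 614 nurses in 32 units, five individual-level predictors and seven unit-level predictors. Even with all cross-level interactions there are at most 48 fixed effects, so $r\ge566$. Testing one of the six random effects with the other five as nuisance gives $m_0=16$.

These dimensions lie well inside the range of Theorem 3(a). Subject to the model assumptions, further independent responses that share the effect would lower its detection limit at rate $S^{-1/2}$. We have not reanalyzed the data. Because real covariates need not be generic, one should confirm Proposition 2(a) directly, by finding $a\in\mathbb R^r$ with $Va\notin\{\Sigma a:\Sigma\in\mathcal L\}$.

## 8. Conclusions

Identifiability does not guarantee that a random effect can be found by adding responses. The degree of the design decides whether a floor persists under arbitrarily small nuisance heterogeneity, and it gives the exact order of that floor. In generic designs with sufficiently overlapping contrasts, the transition occurs at $m_0=2r-1$.

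The results have several limitations. First, the constants in Theorem 1 are not explicit, and the floor may be numerically small when $d$ is large. Second, the upper bounds assume independent responses and an uncorrelated candidate effect, and those in Theorems 1 and 2 are local. We do not claim that $d=\infty$ excludes a floor on a wide nuisance range. Third, the floor concerns the average variance ratio. We make no such claim when every response is known to have a ratio above a common bound. Finally, Theorem 3(c) takes $Z$ generic given $W$. When the two share columns, Theorems 1 and 2 still apply, but the degree must be found separately.

## Supplementary Material

### A. Proofs of Propositions 1 and 2

*Proposition 1.* Let $g\sim N(0,I_r)$. The mean value property of harmonic polynomials gives $E[Y(g)e^{ia^Tg}]=Y(ia)e^{-|a|^2/2}$. Put $a=\sqrt{2t}\,x$ and average over $x$:

$$E[Y(x)e^{-t|x|^2}]=(-1)^j(2t)^{-j}E\big[Y(g)\big(e^{-tq_\Sigma(g)}-e^{-t|g|^2}\big)\big].$$

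The subtracted term has mean zero because $\int Y\,d\mu=0$. Multiply by $t^{j-1}/\Gamma(j)$ and integrate over $t>0$. Both sides converge absolutely, and Frullani's integral gives

$$E\,Y(x/|x|)=\frac{(-1)^{j+1}}{2^j\Gamma(j)}E\big[Y(g)\log q_\Sigma(g/|g|)\big].$$

Now use $E|g|^{2j}=2^j\Gamma(j+r/2)/\Gamma(r/2)$. Finally, $|\kappa_1|=r/2\ge1$ and $|\kappa_j|$ increases with $j$. ∎

*Proposition 2.* (a) We may assume $a^TKb>0$. The sign of $(a^Ty_s)(b^Ty_s)$ has mean $(2/\pi)\arcsin\varrho_s$, where $\varrho_s$ is the correlation of the two factors. This correlation is zero under $H_0$ and at least $c\theta_s$ on the stated range. Apply Equation (3).

(b) Identifiability provides a quadratic form in the contrasts of the remaining units with mean $\lambda_s\theta_s$. Divide it by the sum of squares of the five contrasts, which is independent of it. The ratio is scale-free. Its mean is zero under $H_0$ and at least $c\theta_s$ in general. Its variance is bounded on the stated range because $E(\chi_5^2)^{-2}<\infty$. Apply Equation (3). ∎

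### B. Two lemmas for finite degree

Let $T_1,\dots,T_m$ be a Frobenius-orthonormal basis of $\mathcal L$, with quadratic forms $t=(t_1,\dots,t_m)$.

**Lemma 1.** *Let $d<\infty$.*

*(i) $v^j\mathcal L^D\subset\mathcal L^{D+j}$ for $j\ge0$ and $D\ge d-1$.*

*(ii) $v^J\in\mathcal L^J$ for all sufficiently large $J$.*

*(iii) Let $J\ge d$, and let $w$ be the vector of all monomials of degree $J$ in $m$ variables. There are real symmetric matrices $M_l$ such that $v\,w(t)=\sum_lt_lM_lw(t)$.*

*Proof.* Part (i) follows from Equation (2) by induction.

For (ii), let $w_0$ list the $e$ monomials of degree $d-1$. Then $v\,w_0(t)=A(t)w_0(t)$ for a matrix $A$ with linear entries. Since $w_0(t)\neq0$, we have $\det(vI-A(t))=0$. By induction, $v^J\in\sum_{j<e}v^j\mathcal L^{J-j}$ for all $J\ge e$. For $J\ge e+d$, apply (i).

For (iii), we first show that every polynomial $G(X,X')$ that is homogeneous of degree $J+1$ in $X\in\mathbb R^m$ and of degree $J$ in $X'\in\mathbb R^m$ can be written as

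$$G=\sum_lX_lG_l,\qquad G_l(X,X')=G_l(X',X),\tag{5}$$

with $G_l$ of bidegree $(J,J)$. It suffices to treat a monomial. Place its $2J+1$ variable indices on a circle, so that the primed ones form an arc $I$ of length $J$. For any arc $I'$ of length $J$, let $G_{I'}$ be the monomial obtained by priming exactly the positions in $I'$.

The arcs $I'$ and $I'+J$ are disjoint and miss exactly one position. Hence $G_{I'}+G_{I'+J}$ is one unprimed variable times a symmetric polynomial, and has the form (5). Since $2J+1$ is odd,

$$2G_I=\sum_{j=0}^{2J}(-1)^j\big(G_{I+jJ}+G_{I+(j+1)J}\big),$$

which proves Equation (5).

For each multi-index $\alpha$ with $|\alpha|=J$, use (i) to write $v\,t^\alpha=p_\alpha(t)$ with $p_\alpha$ homogeneous of degree $J+1$. Apply Equation (5) to $G=\sum_\alpha p_\alpha(X)X'^\alpha$. Each $G_l$ equals $w(X')^TM_lw(X)$ with $M_l$ symmetric. Compare coefficients of $X'^\alpha$ and substitute $X=t$. ∎

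Put $\Sigma(h)=\Sigma_*+\varepsilon\sum_lh_lT_l$ for $|h|\le1$. We take $\varepsilon_0$ small enough that these matrices lie in $\mathcal C$. For a bounded measurable function $\varphi$ on the sphere and $\Sigma\succ0$, write $F(\Sigma)=E\varphi(x/|x|)$ with $x\sim N(0,\Sigma)$.

**Lemma 2.** *Let $2\le d<\infty$, and let $\rho$ be smooth with compact support in the open unit ball. There are $c_\rho,C_\rho>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $0\le\theta\le c_\rho\varepsilon$, there is a function $g$ on the ball such that, for every $\varphi$,*

$$\int F(\Sigma(h)+\theta V)\rho(h)\,dh=\int F(\Sigma(h))\,(\rho+g)(h)\,dh.$$

*Moreover $\|g\|_\infty\le C_\rho\theta\varepsilon^{-d}$, and $g$ is supported within distance $C_\rho\theta/\varepsilon$ of the support of $\rho$.*

*Proof.* The function $F$ is smooth and homogeneous of degree zero. Differentiating the Gaussian density in the covariance direction $A$ multiplies its Fourier transform by $-\xi^TA\xi/2$. Hence every homogeneous polynomial identity among $t_1,\dots,t_m,v$ gives the same identity among the operators $\partial_{T_1},\dots,\partial_{T_m},\partial_V$ applied to $F$.

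Let $f(h,\tau)=F(\Sigma(h)+\varepsilon\tau V)$ and $\tau_0=\theta/\varepsilon\le1$. Fix $J\ge d$ as in Lemma 1(ii). Taylor's formula gives

$$f(h,\tau_0)-f(h,0)=\sum_{j=1}^{J-1}\frac{\tau_0^j}{j!}\partial_\tau^jf(h,0)+\int_0^{\tau_0}\frac{(\tau_0-\tau)^{J-1}}{(J-1)!}\partial_\tau^Jf(h,\tau)\,d\tau.\tag{6}$$

We integrate each term against $\rho$.

*The finite sum.* The function $\partial_V^jF$ is homogeneous of degree $-j$. Its $(d-1)$th derivative at $\Sigma$ in the direction $\Sigma$ therefore equals

$$(-j)(-j-1)\cdots(-j-d+2)\,\partial_V^jF(\Sigma),$$

and the constant is nonzero for $j\ge1$. For $\Sigma\in\mathcal L$, Lemma 1(i) gives $v^jq_\Sigma^{d-1}\in\mathcal L^{d-1+j}$, with coefficients that can be taken polynomial in $\Sigma$. Thus

$$\partial_\tau^jf(h,0)=\varepsilon^{1-d}\sum_{|\alpha|=d-1+j}c_{j\alpha}(\Sigma(h))\,\partial_h^\alpha f(h,0)$$

for fixed polynomials $c_{j\alpha}$. After integration by parts, the finite sum in Equation (6) contributes $\int g_1f(\cdot,0)$, where $g_1$ is supported in the support of $\rho$ and $\|g_1\|_\infty\le C\tau_0\varepsilon^{1-d}$.

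*The remainder.* Let $u=w(\partial_h)f$. Lemma 1(ii) and (iii) give a constant vector $b$ such that

$$\partial_\tau^Jf=b^Tu,\qquad \partial_\tau u=\sum_lM_l\partial_{h_l}u.$$

Let $\psi$ solve $\partial_\tau\psi=-\sum_lM_l\partial_{h_l}\psi$ with $\psi(\cdot,0)=\rho b$. A system with constant symmetric coefficients and smooth compactly supported data has a smooth solution whose support spreads at speed at most $\max_{|a|=1}\|\sum_la_lM_l\|$ (Friedrichs, 1954). Choose $c_\rho$ so that the support stays inside the ball for $\tau\le c_\rho$. The function $\psi$ depends on neither $\varepsilon$ nor $\varphi$. By symmetry of the $M_l$,

$$\frac{d}{ds}\int\psi(h,\tau-s)^Tu(h,s)\,dh=\int\sum_l\partial_{h_l}(\psi^TM_lu)\,dh=0.$$

Comparing $s=\tau$ with $s=0$ gives

$$\int\rho\,\partial_\tau^Jf(h,\tau)\,dh=\int\psi(h,\tau)^Tu(h,0)\,dh=(-1)^J\int\big[w(\partial_h)^T\psi(h,\tau)\big]f(h,0)\,dh.$$

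The remainder therefore contributes $\int g_2f(\cdot,0)$, where $g_2$ has the stated support and $\|g_2\|_\infty\le C\tau_0^J$. Take $g=g_1+g_2$. ∎

### C. Proof of Theorem 1

*Step 1: two populations with the same standardized residuals.* Choose smooth probability densities $\rho_0,\rho_1,\dots$, compactly supported in the open unit ball, with $\rho_{j+1}$ bounded away from zero on a neighborhood of the support of $\rho_j$. Choose positive weights $p_j$ that sum to one, with $p_0=399/400$.

Let $g_j$ be the function given by Lemma 2 for $\rho_j$ and $\theta=c_j\varepsilon^d$. Then $\|g_j\|_\infty\le C_{\rho_j}c_j$, and $g_j$ is supported within distance $C_{\rho_j}c_j$ of the support of $\rho_j$. We can therefore choose $c_j\in(0,\varepsilon_0]$, independent of $\varepsilon$, so small that

$$p_j|g_j|\le p_{j+1}\rho_{j+1}.$$

Define two priors on $(h,\theta)$.

- Under $\pi_1$, draw $j$ with probability $p_j$, draw $h$ from $\rho_j$, and set $\theta=c_j\varepsilon^d$.
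- Under $\pi_0$, set $\theta=0$ and give $h$ the density $\sum_jp_j(\rho_j+g_j)$.

The last series converges in $L^1$ and is nonnegative. It has mass one, by Lemma 2 with $\varphi=1$. Summing the identities of Lemma 2 shows that $x/|x|$ has the same law under $\pi_0$ and $\pi_1$.

*Step 2: arbitrary rules.* Choose an affine map $\Sigma\mapsto\Omega(\Sigma)$ with $U^T\Omega(\Sigma)U=\Sigma$ and $\Omega(\Sigma_*)\in\mathcal O$. For small $\varepsilon_0$ its values on the ball lie in $\mathcal O$. Independently of $(h,\theta)$ and of each other, draw $\log\lambda$ uniformly from $[-L,L]$, and draw $W\beta$ as $L'$ times a standard normal vector in the column space of $W$.

First let $L'\to\infty$. Up to a vanishing error in total variation, the projection of $y$ on that column space is independent of $x$ and has a law that does not depend on the prior. Then let $L\to\infty$. In the same sense, $\log|x|$ is independent of $x/|x|$ and has a law that does not depend on the prior. Both statements hold because a fixed shift changes these spreading distributions by a vanishing amount in total variation.

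By Step 1, the total variation distance between the two laws of $y$ tends to zero. For fixed $S$, the same is true of $S$ independent draws.

Take $\delta=c_0\varepsilon^d/2$. The draws from $\pi_1$ satisfy $H_1$ unless at least half of them have $j\ge1$. This has probability at most $2^S400^{-S/2}=10^{-S}$. Part (a) follows.

*Step 3: the other lower bound.* Compare $\theta_s\equiv0$ with $\theta_s\equiv\delta$, all other parameters being fixed. The Kullback–Leibler divergence is at most $CS\delta^2$. Pinsker's inequality gives $\delta_S(\varepsilon)\ge cS^{-1/2}$. Together with (a), this proves the lower bound in (b).

*Step 4: the upper bound.* Call $\Sigma_*$ *regular* if $v\,q_{\Sigma_*}^{j-1}\notin\mathcal L^j$ for every $1\le j<d$. For each such $j$ the exceptions form an algebraic subset of $\mathcal L$. This subset is proper, because the powers $q_\Sigma^{j-1}$ span $\mathcal L^{j-1}$. Hence almost every $\Sigma_*$ is regular, whether $d$ is finite or infinite.

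A linear change of coordinates preserves $d$ and changes norms only by constants, so assume that $\Sigma_*=I$ is regular. Then $v$ does not agree on the unit sphere with any polynomial in $t$ of degree less than $d$. Otherwise, homogenizing with $q_I$ would contradict regularity.

Let $f$ be the component of $v$ orthogonal in $L^2(\mu)$ to these polynomials, scaled so that $\int fv\,d\mu=1$. It is a finite sum of spherical harmonics of positive even degree. By Proposition 1, some bounded function of $x/|x|$ has mean

$$F(\Sigma)=\int f\log q_\Sigma\,d\mu.$$

For $H\in\mathcal L$, the terms of order below $d$ in the series for $\log(1+q_H)$ are orthogonal to $f$. Thus $|F(I+H)|\le C\|H\|_F^d$. Also $\partial_VF(I)=1$, so $\partial_VF\ge1/2$ on the whole parameter range when $\varepsilon_0$ is small. Apply Equation (3) with $b=C\varepsilon^d$. ∎

### D. Proof of Theorem 2

Again let $\Sigma_*=I$ be regular. The complex sphere $\mathcal X=\{\xi\in\mathbb C^r:\xi^T\xi=1\}$ is smooth and irreducible. Let $\mathcal A=\mathbb C[t_1,\dots,t_m]$, regarded as a ring of functions on $\mathcal X$. Since $d=\infty$, regularity gives $v\notin\mathcal A$.

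**Lemma 3.** *If $v$ is a locally uniform limit on $\mathcal X$ of elements of $\mathcal A$, then $v\in\mathcal A$.*

*Proof.* Let $\mathcal Y$ be the Zariski closure of $t(\mathcal X)$. Its coordinate ring is $\mathcal A$; let $\mathcal F$ be its function field. Noether normalization makes $\mathcal A$ finite over a polynomial ring $\mathcal B=\mathbb C[\zeta_1,\dots,\zeta_e]$. The case $e=0$ is trivial.

Choose a basis $b_1,\dots,b_\ell\in\mathcal A$ of $\mathcal F$ over $\mathbb C(\zeta)$. The map $\Theta(p)=(\mathrm{Tr}(pb_i))_{i\le\ell}$ is injective on $\mathcal F$, and it sends $\mathcal A$ onto a $\mathcal B$-submodule of $\mathcal B^\ell$. Outside some hypersurface $E\subset\mathbb C^e$, the map $\zeta:\mathcal Y\to\mathbb C^e$ is a covering and traces are sums over its fibers. By generic smoothness, we may enlarge $E$ so that $t:\mathcal X\to\mathcal Y$ has local holomorphic sections at all points above $\mathbb C^e\setminus E$.

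Suppose that $p_j\in\mathcal A$ and $p_j\to v$ locally uniformly. Then $v$ is constant on the fibers of $t$, so $v\in\mathcal F$. Using the local sections, $\Theta(p_j)\to\Theta(v)$ locally uniformly off $E$. The maximum principle, applied to discs whose boundaries avoid $E$, shows that the polynomials $\Theta(p_j)$ converge locally uniformly on all of $\mathbb C^e$. Hence $\Theta(v)$ is both rational and entire, and so it belongs to $\mathcal B^\ell$.

Taylor coefficients also converge, and finite-dimensional subspaces are closed. Therefore

$$\Theta(v)\in\Theta(\mathcal A)+\mathfrak m^i\mathcal B^\ell$$

for every maximal ideal $\mathfrak m$ of $\mathcal B$ and every $i$. By Krull's intersection theorem, the class of $\Theta(v)$ in $\mathcal B^\ell/\Theta(\mathcal A)$ vanishes in every localization. It is therefore zero, and $v\in\mathcal A$. ∎

By Lemma 3 and the Hahn–Banach theorem, there is a compactly supported complex measure $\nu$ on $\mathcal X$ that annihilates $\mathcal A$ and has $\int v\,d\nu=1$. For small real symmetric $G$, define

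$$F(I+G)=\sum_{i\ge1}\frac{(-1)^{i+1}}{i}\,\mathrm{Re}\int q_G^i\,d\nu.$$

This function is analytic near $I$, vanishes for $G\in\mathcal L$, and has $\partial_VF(I)=1$.

Let $f_j$ be the real harmonic of degree $2j$ that represents the functional $\mathrm{Re}\int\cdot\,d\nu$ on such harmonics in $L^2(\mu)$. On a fixed compact subset of $\mathbb C^r$, a homogeneous polynomial of degree $2j$ is bounded by $C^j$ times its $L^2(\mu)$ norm. Hence $|f_j|\le A^j$ on the real sphere, for some $A\ge2$. Also $f_0=0$.

The expansion of $q_G^i$ in spherical harmonics remains valid on $\mathcal X$, so

$$\mathrm{Re}\int q_G^i\,d\nu=\sum_{j=1}^i\int f_j\,q_G^i\,d\mu.$$

Consider the statistic $\sum_{j=1}^D\kappa_j^{-1}f_j(x/|x|)$, which is bounded by $2A^D$. Let $x\sim N(0,I+G)$ with $\|G\|\le\eta$, where $\eta\le1/(2A)$ is small. By Proposition 1, the mean of the statistic differs from $F(I+G)$ by at most

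$$\sum_{i>D}\frac1i\sum_{j=D+1}^iA^j\eta^i\le\sum_{i>D}(A\eta)^i\le(A\eta)^D.$$

On our parameter range we may take $\eta=C\varepsilon_0$, and $\partial_VF\ge1/2$ there. Equation (3) gives

$$\delta_S(\varepsilon_0)\le C\big((A\eta)^D+A^DS^{-1/2}\big).$$

Take $D=1+\lfloor(1/2-\gamma)\log S/\log A\rfloor$, and take $\varepsilon_0$ so small that $A\eta\le A^{-1/(1-2\gamma)}$. The first term is then at most $S^{-1/2}$ and the second at most $AS^{-\gamma}$. ∎

### E. Proof of Theorem 3

Call nonzero real or complex contrasts $a,b$ a *null pair* if $a^T\Omega b=0$ for all $\Omega\in\mathcal O$. This is a system of $m_0$ bilinear equations.

If $a$ and $b$ are both nonzero on some unit, then $a^TKb=\sum_i(z_i^Ta_i)(z_i^Tb_i)$ is a nonzero polynomial in $z$. It is therefore nonzero for almost every real $z$. Every complex contrast has the same support as some real contrast, so the overlap bound $\omega$ applies to complex contrasts too.

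*(a)* By Proposition 2(a), it suffices to find a real null pair that shares a unit. If $m_0<r$, take $a$ with the largest possible support and solve the linear equations for $b\ne0$. The support of $b$ is contained in that of $a$.

Now let $r\le m_0\le2r-1-6\log_2r$ and $\omega\ge1$. Suppose there is no real null pair. Then the derivative of $\xi\mapsto t(\xi)$ is injective at every $\xi\neq0$. Since $I\in\mathcal L$, the unit sphere is mapped into an affine hyperplane. Thus $\mathbb{RP}^{r-1}$ immerses in $\mathbb R^{m_0-1}$.

Davis (1984) proved that $\mathbb{RP}^{2(\ell+\alpha(\ell)-1)}$ does not immerse in $\mathbb R^{4\ell-2\alpha(\ell)}$, where $\alpha(\ell)$ is the number of ones in the binary expansion of $\ell\ge1$. Take $\ell=\lfloor(r+1)/2-\log_2r\rfloor$, which is at least 1 here. Since $\alpha(\ell)\le\log_2r$,

$$2(\ell+\alpha(\ell)-1)\le r-1,\qquad 4\ell-2\alpha(\ell)\ge2r-2-6\log_2r\ge m_0-1.$$

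This is a contradiction. A real null pair therefore exists, and it shares a unit because $\omega\ge1$.

*(b)* The equations are $m_0\le2r-2$ hyperplane sections of the Segre variety $\mathbb{CP}^{r-1}\times\mathbb{CP}^{r-1}$, so a complex null pair exists. For almost every $z$, the points $U^T(a+b)$ and $U^T(a-b)$ have the same value of $t$ and different values of $v$. If $d$ were finite, Lemma 1(ii) would make both $v^J$ and $v^{J+1}$ polynomials in $t$. Then $v$ would agree at the two points.

*(c)* The projective pairs of complex contrasts with $a^Tb=0$ form a variety of dimension $2r-3$. Fix one and put $M=\mathrm{Diag}(a_ib_i^T+b_ia_i^T)$, which has rank $p\ge\omega$. With $Z$ denoting the stacked $n\times k$ matrix, the remaining equations say that $Z^TMZ$ vanishes in the unstructured case, or that its diagonal vanishes in the diagonal case.

We claim that these equations define a set of codimension at least $m_0-1$ in $\mathbb C^{n\times k}$. In the diagonal case they impose one nontrivial equation on each column.

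In the unstructured case, pass to the quotient by the kernel of $M$. The columns must span a totally isotropic subspace of $\mathbb C^p$, of some dimension $j\le k$. Such subspaces form a variety of dimension $j(p-j)-j(j+1)/2$, and the columns contribute $jk$ more dimensions. Since $p\ge2k$, the codimension is

$$(p-j)(k-j)+\frac{j(j+1)}2\ \ge\ k(k-j)+\frac{j(j+1)}2\ \ge\ \frac{k(k+1)}2.$$

This proves the claim.

Because $2r-3<m_0-1$, the matrices $Z$ that admit a complex null pair lie in a proper algebraic subset. Almost every real $Z$ therefore admits none. Fix such a $Z$.

Then $t(\xi)\ne0$ and the derivative of $t$ is injective at every complex $\xi\neq0$. Also $t(\xi)=t(\xi')$ forces $\xi'=\pm\xi$, since otherwise $\xi+\xi'$ and $\xi-\xi'$ would give a null pair. Hence $t$ defines a closed embedding $\mathbb{CP}^{r-1}\to\mathbb{CP}^{m-1}$ under which $\mathcal O(1)$ pulls back to $\mathcal O(2)$.

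By Serre's vanishing theorem applied to the ideal sheaf of the image (Hartshorne, 1977, Theorem III.5.2), the restriction map

$$H^0(\mathbb{CP}^{m-1},\mathcal O(j))\to H^0(\mathbb{CP}^{r-1},\mathcal O(2j))$$

is onto for large $j$. Taking real parts, $\mathcal L^j$ contains every real form of degree $2j$. Thus $d<\infty$.

*(d)* Suppose that $V\in\mathcal L$ for a set of $z$ of positive measure. The condition is algebraic, so it holds for every $z$. Taking coordinate vectors shows that $\mathcal L$ contains $u_ju_j^T$ for every row $u_j^T$ of $U$. For almost every $W$, these matrices span a space of dimension $\min\{n,r(r+1)/2\}>m_0$, a contradiction. If $N=1$, then $\mathcal L$ would contain every matrix $uu^T$, and hence every symmetric matrix. ∎

### F. Proof of Corollary 1

*(a)* If $k\le2r-3$, choose a nonzero contrast $a$ orthogonal to the first $\min\{k,r-1\}$ columns of $Z$. Choose a nonzero contrast $b$ orthogonal to $a$ and to the remaining columns, of which there are at most $r-2$. Proposition 2(a) applies for almost every $z$. The second assertion follows from Theorem 3(c) and (d).

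*(b)* Let individuals 1 and 2 share a unit. In this model, null pairs are exactly the pairs of nonzero contrasts supported on disjoint sets of individuals.

If $2P\le n-2$, choose disjoint sets of $P+1$ individuals containing 1 and 2, respectively. Cofactors of $W$ give contrasts $a$ and $b$ on these sets. The polynomial $W\mapsto a^TKb$ is nonzero, because $a$ and $b$ can be made the first two coordinate vectors. Apply Proposition 2(a).

If $2P\ge n-1$, then for almost every $W$ each nonzero complex contrast has at least $P+1>n/2$ nonzero entries. There is no complex null pair, so $d<\infty$ by the embedding argument in Section E.

It remains to check identifiability. Linear independence of $V,u_1u_1^T,\dots,u_nu_n^T$ is a Zariski-open condition that does not depend on the basis chosen for the contrasts, so one example suffices. Since $n+1\le r(r+1)/2$ and matrices $uu^T$ span the symmetric matrices, we can choose the $u_j$ so that $(u_1+u_2)(u_1+u_2)^T,u_1u_1^T,\dots,u_nu_n^T$ are independent and the $u_j$ span $\mathbb R^r$. Multiply $u_3,\dots,u_n$ by a small positive number. This leaves $\mathcal L$ unchanged and makes $V$ arbitrarily close to $(u_1+u_2)(u_1+u_2)^T\notin\mathcal L$. ∎
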